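\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{geometry,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Pac}{\mathcal{P}_{\mathrm{ac}}}
\newcommand{\Pb}{\mathcal{P}_{\mathrm{b}}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\diag}{\operatorname{diag}}

\title{\textbf{Distributional Difference-in-Differences:}\\
Consistent Aggregation Forces Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributional difference-in-differences route turns three observed distributions into a counterfactual one. In staggered designs the treated and comparison groups are pools of cohorts, so the route can be applied before or after pooling. We find all routes for which this order is irrelevant, among those that always return a distribution, treat the two dates symmetrically, absorb additive time effects, and are weakly continuous. For any number of outcomes they are exactly the quadratic-cost optimal transport rules, one for each positive definite matrix up to scale. No structural model, monotonicity, metric, or optimality is assumed. With one outcome the only such route is changes-in-changes. With several outcomes, no such route is invariant to units of measurement, and none is consistent across baseline dates. We give conditions under which a placebo period identifies the matrix.
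\end{abstract}

\section{Introduction}
\label{sec:intro}

Distributional difference-in-differences (DiD) has a first stage, which recovers missing untreated distributions, and a second stage, which aggregates them. \citet{hounyo2026} shows that the order of operations in the second stage matters. Averaging cohort quantile treatment effects on the treated (QTTs) and inverting a mixture of cohort distributions can give effects of opposite sign. That analysis takes the first stage as given, chosen from a list of non-nested identifying routes.

The same question arises one step earlier. Let the comparison group move from law $p$ to law $q$. Let $\Phi(\mu;p,q)$ be the counterfactual that a route assigns to a treated group with baseline law $\mu$. For cohorts with weights $\omega_g$, the pooled counterfactual can be computed in two ways:
\[
\sum_g\omega_g\,\Phi(\mu_g;p,q)
\qquad\text{or}\qquad
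\Phi\Big(\sum_g\omega_g\mu_g;\,p,q\Big).
\]
Both expressions describe the same population. If they differ, the identifying assumption cannot hold both for the cohorts and for their union. The comparison side has the same problem, because a not-yet-treated group is itself a pool of cohorts.

A two-cohort example shows what is at stake. Impose parallel trends on the logit of the CDF. At some threshold, let the comparison CDF rise from $.5$ to $.8$, and let two equally weighted treated cohorts start at $.1$ and $.9$. Their counterfactual values are $4/13$ and $36/37$, with average $.64$. Pooling first gives $.80$. If the observed pooled value is $.72$, the distributional effect is $+.08$ or $-.08$ according to where the group boundaries are drawn.

The main theorem determines which routes are free of this problem. We allow a vector of $k\ge1$ outcomes and an arbitrary rule $\Phi$ that returns a probability law. Besides consistency under pooling, we require symmetry between the two dates, invariance to additive time effects, and weak continuity. Theorem~\ref{thm:main} shows that these requirements hold if and only if there is one positive definite matrix $M$ such that, for all inputs,
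\begin{equation}
\boxed{\;\Phi(\mu;p,q)=T_\#\mu,\qquad T=M^{-1}\nabla\varphi,\quad \varphi\text{ convex},\quad T_\#p=q.\;}
\label{eq:main}
\end{equation}
Here $T_\#\mu$ is the law of $T(Y)$ when $Y\sim\mu$. When second moments are finite, $T$ is the optimal transport map from $p$ to $q$ for the cost $(x-y)'M(x-y)$. For $k=1$, \eqref{eq:main} is the changes-in-changes (CIC) formula of \citet{atheyimbens2006}. For $M=I$, it is the multivariate proposal of \citet{torous2024}.

The mechanism is geometric. Pooling makes the route linear in the treated distribution. Symmetry and continuity then make it a deterministic map. Consistency across comparison cohorts prevents two such maps from exchanging the destinations of two sets of units, and together with time effects this separates any two destinations by a hyperplane. The main work is to show that the normals of these hyperplanes all come from a single matrix. We do this by solving the problem exactly on grids and letting the grids become fine.

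The existing literature argues in the opposite direction, from a model to a formula. \citet{atheyimbens2006} assume a monotone production function, and \citet{torous2024} assume a cyclical monotonicity condition on multivariate production functions. Other routes assume independent additive components \citep{bonhommesauder2011}, no interaction on a link scale \citep{fernandezval2026}, parallel transport in Wasserstein space \citep{saidi2026}, or parallel L-moments \citep{schindl2026}. The closest characterization is that of \citet{rothsantanna2023}, who show that mean parallel trends holds on every monotone scale exactly when CDFs are parallel. They fix the estimator and characterize the distributions. We characterize the rule itself. Existence and uniqueness of the map in \eqref{eq:main} are due to \citet{brenier1991} and \citet{mccann1995}, and the sufficiency half of our theorem follows readily from their work. The contribution is necessity.

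For practice, the theorem replaces a list of routes by a finite-dimensional choice. A researcher who accepts the requirements should use CIC with one outcome. With several outcomes, the researcher should use optimal transport, and should state the matrix $M$ and the baseline date as part of the identifying assumption.

\section{Setup and First-Stage Scope}
\label{sec:framework}

Outcomes take values in $\R^k$. Let $\PP$ be the set of Borel probability laws on $\R^k$, and let $\Pac$ be the subset with a Lebesgue density. Write $\mu\preceq p$ if $\mu\le Cp$ for some finite $C$. Equivalently, $p=w\mu+(1-w)\nu$ for some $w\in(0,1)$ and $\nu\in\PP$, so that $\mu$ could be a cohort inside the population $p$. Write $\mu+a$ for the translate of $\mu$ by $a\in\R^k$, and $\Rightarrow$ for weak convergence.

Fix a baseline date $s$ and an evaluation date $t$. The comparison group is untreated at both dates and has laws $p$ and $q$. A cohort that is treated between the two dates has baseline law $\mu$. A \emph{route} assigns a law $\Phi(\mu;p,q)\in\PP$ to every triple with $p\in\Pac$, $q\in\PP$, and $\mu\preceq p$, and it satisfies
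\begin{equation}
\Phi(p;p,q)=q,\qquad \Phi(\mu;p,p)=\mu.
\label{eq:did}
\end{equation}
These two identities make the rule a DiD. Groups that start alike end alike, and no change in the comparison group means no change in the counterfactual. The associated identifying assumption is that the cohort's untreated law at date $t$ is $\Phi(\mu;p,q)$. We then call the cohort \emph{parallel} to the comparison group.

\paragraph{Requirements.}
The first two requirements concern aggregation.
\begin{enumerate}[label=(A\arabic*)]
\item \emph{Pooling treated cohorts.} For $\mu,\nu\preceq p$ and $w\in(0,1)$,
\[
\Phi\{w\mu+(1-w)\nu;p,q\}=w\,\Phi(\mu;p,q)+(1-w)\,\Phi(\nu;p,q).
\]
\item \emph{Pooling comparison cohorts.} If $\mu\preceq p_1\preceq p$ and $q_1=\Phi(p_1;p,q)$, then
\[
\Phi(\mu;p_1,q_1)=\Phi(\mu;p,q).
\]
\item \emph{Symmetry of dates.} If $q\in\Pac$, then $\Phi\{\Phi(\mu;p,q);q,p\}=\mu$.
\item \emph{Additive time effects.} For $a,b\in\R^k$, $\Phi(\mu+a;p+a,q+b)=\Phi(\mu;p,q)+b$.
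\item \emph{Stability.} If $q_N\Rightarrow q$, $\mu_N\Rightarrow\mu$, and $\mu_N\le Cp$ for a fixed $C$, then $\Phi(\mu_N;p,q_N)\Rightarrow\Phi(\mu;p,q)$.
\end{enumerate}
Requirement (A2) says that a comparison pool and a parallel cohort inside it give the same counterfactual. Requirement (A3) says that groups which are parallel from $s$ to $t$ are parallel from $t$ to $s$, as is presumed when placebo effects are computed backward from a base period. Its left side is well defined because (A1) implies
\begin{equation}
\mu\preceq\nu\preceq p\quad\Longrightarrow\quad\Phi(\mu;p,q)\preceq\Phi(\nu;p,q).
\label{eq:dom}
\end{equation}
Requirement (A4) says that adding the same constant to everyone's outcome at one date does not affect the analysis. Requirement (A5) allows $q$ to be replaced by a finely rounded version or by an empirical distribution.

\paragraph{First-stage routes.}
Additive CDF parallel trends, $\Phi=\mu+q-p$, commutes with pooling but can return negative probabilities \citep{rothsantanna2023}. The link-based and characteristic-function formulas can also fail to return a distribution. They are therefore not routes in our sense. Panel methods that use the dependence between dates \citep{callawaylioka2018} take more than three marginal laws as input and are outside our scope. We allow mass points at the evaluation date but not at baseline, where even CIC gives only bounds without further assumptions \citep{atheyimbens2006}. We impose no moment or smoothness conditions.

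\paragraph{Transport routes.}
Let $M$ be symmetric and positive definite. Apply the theorem of \citet{mccann1995}, stated in the Appendix, to $p$ and $M_\#q$. It gives a map $T=M^{-1}\nabla\varphi$ with $\varphi$ convex and $T_\#p=q$, and this map is unique $p$-almost everywhere. Define $\Phi_M(\mu;p,q)=T_\#\mu$.

\section{Aggregation-Consistent Identification}
\label{sec:main}

\subsection{The characterization}

\paragraph{How to read the main theorem.}
Part (i) is the main result. Its hypotheses do not mention maps between individual outcomes, an order, a distance, or an optimization problem. Part (ii) shows that the hypotheses imply nothing further.

\begin{theorem}[Aggregation-consistent routes]
\label{thm:main}
Let $k\ge1$.
\begin{enumerate}[label=(\roman*)]
\item If a route $\Phi$ satisfies (A1)--(A5), then $\Phi=\Phi_M$ for a symmetric positive definite matrix $M$. The matrix is unique up to a positive scalar.
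\item Every $\Phi_M$ is a route and satisfies (A1)--(A5).
\end{enumerate}
\end{theorem}

The matrix $M$ does not depend on the data. For example, when $k\ge2$, standardizing each outcome by the comparison group's baseline standard deviation and then applying Euclidean transport does not give a route of this form.

Both pooling requirements matter, and (A2) is the less obvious one. Let $G_p$ be the Euclidean transport map from a fixed Gaussian law to $p$, a vector quantile function in the sense of \citet{chernozhukov2017}. The route that preserves vector ranks uses the map $G_q\circ G_p^{-1}$. It satisfies (A1) and (A3)--(A5). It also satisfies \eqref{eq:chain} below, so by Corollary~\ref{cor:vector} it violates (A2) when $k\ge2$.

\begin{table}[t]
\centering
\caption{Closest antecedents and what is added here}
\label{tab:antecedents}
\small
\begin{tabular}{p{3.4cm}p{5.1cm}p{5.1cm}}
\toprule
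Work & Starting point & Conclusion\\
\midrule
Athey--Imbens (2006) & One outcome, monotone in a latent variable with stable group distributions & The CIC formula holds.\\
Torous--Gunsilius--Rigollet (2024) & Several outcomes; cyclical monotonicity in the Euclidean inner product & Formula \eqref{eq:main} holds with $M=I$.\\
Roth--Sant'Anna (2023) & Mean parallel trends on every monotone scale & CDFs are parallel, and conversely.\\
Hounyo (2026) & Identified cohort distributions & The gap between average and mixture QTTs has sharp bounds.\\
This paper & An arbitrary route satisfying (A1)--(A5) & Formula \eqref{eq:main} holds for some $M$, and conversely.\\
\bottomrule
\end{tabular}
\end{table}

\subsection{One outcome and the two QTT aggregands}

The mixture QTT of \citet{hounyo2026} is built from averaged CDFs, and the average QTT is built from averaged quantile functions. Requirement (A1) says that the first stage commutes with the first kind of averaging. One may ask whether it can also commute with the second.

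\begin{corollary}[One outcome]
\label{cor:scalar}
Let $k=1$. The only route satisfying (A1)--(A5) is CIC, which applies the map $F_q^{-1}\circ F_p$ to the treated baseline outcome. No route satisfying (A1)--(A5) also commutes with averaging the treated cohorts' quantile functions.
\end{corollary}

For groups that share a pair of dates, the mixture QTT can therefore be computed from pooled data alone. The average QTT generally requires each group's counterfactual. Invariance of CIC to increasing transformations of the outcome is a consequence of the requirements, although only invariance to translations was assumed.

\subsection{Several outcomes}

Scalar CIC has a further property that is useful in event studies. Going from one date to another directly gives the same answer as going through an intermediate date:
\begin{equation}
\Phi\{\Phi(\mu;p,q);q,r\}=\Phi(\mu;p,r),\qquad p,q\in\Pac,\ r\in\PP.
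\label{eq:chain}
\end{equation}
Euclidean transport is known to lose such properties in higher dimensions. Theorem~\ref{thm:main} shows that no other construction satisfying (A1)--(A5) can restore them.

\begin{corollary}[Impossibility with several outcomes]
\label{cor:vector}
Let $k\ge2$ and let $\Phi$ satisfy (A1)--(A5). Call $\Phi$ invariant under an invertible matrix $D$ if $\Phi(D_\#\mu;D_\#p,D_\#q)=D_\#\Phi(\mu;p,q)$ for all inputs.
\begin{enumerate}[label=(\roman*)]
\item $\Phi$ violates \eqref{eq:chain}, already for Gaussian $p,q,r$.
\item $\Phi$ is not invariant under any nontrivial change in the unit of a single outcome.
\item There is no nonzero linear index $\ell'Y$ whose counterfactual law is always determined by the three observed laws of that index. In particular, $\Phi$ does not reduce to scalar CIC for any outcome.
\item $\Phi$ is invariant under all orthogonal matrices if and only if $\Phi=\Phi_I$.
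\end{enumerate}
\end{corollary}

\subsection{Learning the matrix from a placebo period}

The requirements leave $k(k+1)/2-1$ parameters free. A staggered design can supply them, because several cohorts are observed together before any is treated.

\begin{proposition}[Identification of $M$]
\label{prop:placebo}
Suppose cohorts $g=0,\ldots,J$ are untreated at two dates, with laws $p_g$ and $q_g$. Let $p_0$ have a positive density, let $p_g\preceq p_0$, and let $q_g=\Phi_M(p_g;p_0,q_0)$ for all $g$. Assume that
\begin{enumerate}[label=(\alph*)]
\item the vector of likelihood ratios $\rho=(dp_g/dp_0)_{g=1}^J$ is one-to-one on $\R^k$;
\item the map $T$ that defines $\Phi_M(\cdot;p_0,q_0)$ is a $C^1$ diffeomorphism of $\R^k$, and no subspace other than $\{0\}$ and $\R^k$ is invariant under all its Jacobian matrices $DT(x)$.
\end{enumerate}
Then any positive definite $\widetilde M$ with $q_g=\Phi_{\widetilde M}(p_g;p_0,q_0)$ for all $g$ is a multiple of $M$.
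\end{proposition}

Condition (a) asks for enough variation across cohorts. Condition (b) excludes affine placebo trends when $k\ge2$. If the same route governs the post-treatment comparison, one comparison cohort then suffices to identify the counterfactual.

\section{How Much the Matrix Matters: A Gaussian Calibration}
\label{sec:gaussian}

When the comparison laws are Gaussian, the counterfactuals compatible with the requirements can be listed.

\begin{corollary}[Sharp set of counterfactuals]
\label{cor:gaussian}
Let $p=N(m_0,\Sigma_0)$ and $q=N(m_1,\Sigma_1)$ be nonsingular, and let $\mu\preceq p$. As $\Phi$ ranges over all routes satisfying (A1)--(A5), $\Phi(\mu;p,q)$ ranges exactly over the laws of $m_1+A(Y-m_0)$, $Y\sim\mu$, where $A\Sigma_0A'=\Sigma_1$ and $A$ is diagonalizable with positive eigenvalues.
\end{corollary}

Take $k=2$, $p=N(0,I)$, and $q=N\{0,\diag(1,16)\}$. Then
\[
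A=\begin{pmatrix}1&0\\0&4\end{pmatrix}
\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}.
\]
This matrix has trace $5\cos\theta$ and determinant $4$, and it is never scalar. The eigenvalue condition is therefore $\cos\theta>4/5$. Let the treated baseline be $N\{(0,1)',\diag(1,1/2)\}$, and let the first outcome of the treated group be $N(0,1)$ after treatment.

The first outcome is then standard normal in all four observed cells, so scalar CIC reports no effect. Its counterfactual median under $A$ is $-\sin\theta$. The median QTT thus takes every value in $(-3/5,\,3/5)$ as the route varies. Euclidean transport selects zero, but the requirements alone do not determine the sign.

\section{Conclusion}
\label{sec:conclusion}

Aggregation constrains the first stage of distributional DiD as well as the second. Among routes that return a distribution, are symmetric in time, absorb time effects, and are stable, consistency under pooling leaves only quadratic optimal transport. This gives CIC and its multivariate extension a justification that does not rest on a production function. It also shows that, with several outcomes, dependence on units and on the baseline date cannot be avoided within this class.

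The theorem concerns the internal consistency of an identifying rule. It does not say that any particular cohorts are parallel. We do not know whether (A3) can be dropped, and we have not developed inference for an estimated $M$.

\clearpage
\appendix
\section*{Supplementary Appendix}

\paragraph{Notation and cited results.}
Let $\gamma=N(0,I_k)$, and let $\Pb$ be the set of laws with bounded density and bounded support. Every $p\in\Pb$ satisfies $p\preceq\gamma$. We write $v\cdot x$ for $v'x$. We use three results of \citet{mccann1995}.
\begin{enumerate}[label=(M\arabic*)]
\item For $p\in\Pac$ and $q\in\PP$ there is a convex $\varphi$ with $(\nabla\varphi)_\#p=q$. The map $\nabla\varphi$ is unique $p$-a.e., and it induces the only coupling of $p$ and $q$ with cyclically monotone support.
\item If also $q\in\Pac$, the gradient of the convex conjugate $\varphi^*$ is an a.e.\ inverse of $\nabla\varphi$.
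\item A weak limit of couplings with cyclically monotone support has cyclically monotone support.
\end{enumerate}

\section{Proofs of the Formal Results}

\subsection{Proof of Theorem~\ref{thm:main}(ii): sufficiency}

Let $T=M^{-1}\nabla\varphi$ carry $p$ to $q$. The identity map corresponds to $\varphi(x)=x'Mx/2$, so \eqref{eq:did} holds. Requirement (A1) is linearity of $\mu\mapsto T_\#\mu$. For (A2), the same $T$ carries $p_1$ to $q_1$, and uniqueness in (M1) applies. For (A3), the inverse of $T$ is $y\mapsto\nabla\varphi^*(My)$ by (M2). Since $M$ is symmetric, this is $M^{-1}$ times the gradient of the convex function $y\mapsto\varphi^*(My)$. For (A4), the map $T(x-a)+b$ corresponds to the convex function $\varphi(x-a)+x'Mb$.

For (A5), let $T_N$ be the map for $(p,q_N)$. Under $p$, the laws of $(Y,MT_N(Y))$ are tight. By (M3) and (M1), they converge weakly to the law of $(Y,MT(Y))$. Approximating $T$ in $p$-probability by continuous maps shows that $T_N\to T$ in $p$-probability. For bounded Lipschitz $h$,
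\[
\Big|\int h\circ T_N\,d\mu_N-\int h\circ T\,d\mu\Big|
\le C\int|h\circ T_N-h\circ T|\,dp+\Big|\int h\circ T\,d(\mu_N-\mu)\Big|.
\]
The first term tends to zero. So does the second, because $h\circ T$ can be approximated in $L^1(p)$ by bounded continuous functions and $\mu_N,\mu\le Cp$. $\square$

\subsection{Proof of Theorem~\ref{thm:main}(i): necessity}

Throughout this subsection, $\Phi$ is a route satisfying (A1)--(A5). Say that a Borel map $T$ \emph{represents} $(p,q)$ if $\Phi(\mu;p,q)=T_\#\mu$ for every $\mu\preceq p$. Call $T$ \emph{admissible} if it represents $(p,T_\#p)$ for every $p\in\Pb$. We record four facts.
\begin{enumerate}[label=(F\arabic*)]
\item Two maps that represent the same pair $(p,q)$ agree $p$-a.e. Indeed, taking $\mu$ to be normalized restrictions of $p$ shows that their preimages of each Borel set agree up to a $p$-null set.
\item By (A2), if $T$ represents $(p,q)$ and $p_1\preceq p$, then $T$ represents $(p_1,T_\#p_1)$.
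\item Hence, if $T$ represents $(p,q)$ and $\gamma\preceq p$, then $T$ is admissible.
\item By (A4), if $T$ is admissible, so is $x\mapsto T(x-a)+b$.
\end{enumerate}

\paragraph{Step 1: the route is a deterministic map.}

\begin{lemma}
\label{lem:map}
If $p\in\Pac$ and $q$ has finite support, then $(p,q)$ is represented by a map with values in the support of $q$.
\end{lemma}

\begin{proof}
Write $q=\sum_iw_i\delta_{y_i}$ with distinct $y_i$ and $w_i>0$. Let $\nu_{iN}$ be uniform on the ball of radius $1/N$ around $y_i$. Put
\[
q_N=\sum_iw_i\nu_{iN},\qquad \mu_{iN}=\Phi(\nu_{iN};q_N,p).
\]
By (A1) and \eqref{eq:did}, $\sum_iw_i\mu_{iN}=p$, so $\mu_{iN}\le p/w_i$. By (A3), $\Phi(\mu_{iN};p,q_N)=\nu_{iN}$. Along a subsequence, $\mu_{iN}\Rightarrow\mu_i$ for every $i$, and $\sum_iw_i\mu_i=p$. By (A5), $\Phi(\mu_i;p,q)=\delta_{y_i}$.

By \eqref{eq:dom}, every $\mu\preceq\mu_i$ also has $\Phi(\mu;p,q)=\delta_{y_i}$. So no law satisfies both $\mu\preceq\mu_i$ and $\mu\preceq\mu_j$ with $i\ne j$. The $\mu_i$ are therefore mutually singular, and there is a Borel partition $(C_i)$ such that $w_i\mu_i$ is the restriction of $p$ to $C_i$. Any $\mu\preceq p$ is a mixture of its normalized restrictions to the $C_i$. Hence (A1) gives $\Phi(\mu;p,q)=\sum_i\mu(C_i)\delta_{y_i}$.
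\end{proof}

We call $C_i$ the \emph{cell} of $y_i$.

\paragraph{Step 2: cells are separated by hyperplanes.}

\begin{lemma}[No exchange]
\label{lem:exchange}
Let $T$ represent $(p,q)$, let $S$ be admissible, and let $y\ne z$. Then the sets $\{T=y,S=z\}$ and $\{T=z,S=y\}$ do not both have positive $p$-measure.
\end{lemma}

\begin{proof}
Otherwise there is $p_1\in\Pb$ with $p_1\preceq p$ that gives mass $1/2$ to each set. Then $T_\#p_1=S_\#p_1$. By (F2), both maps represent the same pair. They differ $p_1$-a.e., contrary to (F1).
\end{proof}

\begin{lemma}[Separation]
\label{lem:separation}
There is a continuous map $n$ from $\R^k\setminus\{0\}$ to the unit sphere, with $n(-b)=-n(b)$, that has the following property. If $T$ represents $(p,q)$ and $y\ne z$ are atoms of $q$, then for some $c\in\R$, $p$-a.e.,
\[
n(y-z)\cdot x>c\ \text{ on }\{T=y\},\qquad n(y-z)\cdot x<c\ \text{ on }\{T=z\}.
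\]
\end{lemma}

\begin{proof}
For $b\ne0$, let $E$ be the cell of $b$ for the pair $(\gamma,\frac12\delta_b+\frac12\delta_0)$. By (F3), (F4), and Lemma~\ref{lem:exchange}, $E$ and any translate of $E$ are nested up to null sets. Let $u$ be the convolution of $1_E$ with $\gamma$. It is smooth. It is not constant, because Gaussian convolution is one-to-one on bounded functions and $\gamma(E)=1/2$.

By nestedness, for each $v$ the function $u(\cdot+v)-u$ does not take both signs. Hence $v\cdot\nabla u$ does not take both signs. If two nonzero vectors are not positively proportional, some $v$ has a positive inner product with one and a negative inner product with the other. All nonzero values of $\nabla u$ are therefore positive multiples of one unit vector, which we call $n(b)$.

If $n(b)\cdot v\ge0$, then $u(\cdot+v)\ge u$, and nestedness gives $1_E(\cdot+v)\ge1_E$ a.e. By Fubini's theorem, the essential supremum of $n(b)\cdot x$ outside $E$ is at most its essential infimum on $E$. Since $\gamma(E)=1/2$, we get $E=\{n(b)\cdot x>0\}$ up to a null set.

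Translating the target by $-b$ shows that $n(-b)=-n(b)$. For continuity, let $b_N\to b$ and let $\mu$ be $\gamma$ conditioned on $E$. By (A5), $\mu\{n(b_N)\cdot x>0\}\to1$, which forces $n(b_N)\to n(b)$.

Finally, by (F4), for every $c$ the map equal to $y$ on $\{n(y-z)\cdot x>c\}$ and to $z$ elsewhere is admissible. Apply Lemma~\ref{lem:exchange} to $T$ and each of these maps. It follows that the $p$-essential supremum of $n(y-z)\cdot x$ on $\{T=z\}$ is at most its $p$-essential infimum on $\{T=y\}$. Hyperplanes are $p$-null, so the claim follows.
\end{proof}

\begin{lemma}
\label{lem:between}
If $a,b\ne0$ and $n(a)\ne-n(b)$, then $n(a+b)$ is a nonnegative combination of $n(a)$ and $n(b)$. Moreover, $n(\lambda b)=n(b)$ for all $\lambda>0$.
\end{lemma}

\begin{proof}
The hypothesis implies $a+b\ne0$. Take $p=\gamma$ and let $q$ be uniform on $y_1=a+b$, $y_2=b$, $y_3=0$. Let $H_{ij}$ be the open half-space from Lemma~\ref{lem:separation} that contains $C_i$ and misses $C_j$. Up to null sets, $H_{12}\cap H_{23}$ misses $C_2$ and $C_3$. Hence
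\[
H_{12}\cap H_{23}\subseteq C_1\subseteq H_{13}\quad\text{up to null sets}.
\]
The open set on the left is nonempty, because the normals $n(a)$ and $n(b)$ are not opposite. The linear function $n(a+b)\cdot x$ is bounded below on it. Farkas' lemma gives the first claim.

By induction, $n(jb)=n(b)$ for positive integers $j$. This extends to positive rationals, and then to positive reals by continuity.
\end{proof}

\paragraph{Step 3: grids produce admissible linear maps.}

\begin{lemma}
\label{lem:grid}
If $n(a)$ and $n(b)$ are linearly independent and $\alpha,\beta>0$, then the linear map
\[
x\mapsto\alpha\{n(a)\cdot x\}\,a+\beta\{n(b)\cdot x\}\,b
\]
is admissible.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:between} and oddness of $n$, the vectors $a$ and $b$ are linearly independent, and we may rescale them so that $\alpha=\beta=1$. Call the map $A$. Complete $\xi_1=n(a)\cdot x$ and $\xi_2=n(b)\cdot x$ to linear coordinates $\xi$ on $\R^k$. Let $p$ be uniform on $\{\xi\in[-R,R]^k\}$. Split $[-R,R]$ into $N$ equal intervals with midpoints $m_1<\cdots<m_N$. Let $q_N$ be uniform on the $N^2$ points $m_ia+m_jb$, and let $T_N$ represent $(p,q_N)$, with cells $C_{ij}$.

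Let $w_{ij}$ be the length of the smallest interval that contains $\xi_1$ $p$-a.e.\ on $C_{ij}$, divided by $2R$. Define $h_{ij}$ in the same way from $\xi_2$. For fixed $j$, the target points differ by multiples of $a$. By Lemma~\ref{lem:separation}, the $\xi_1$-intervals of $C_{1j},\ldots,C_{Nj}$ have disjoint interiors and are in increasing order. So $\sum_iw_{ij}\le1$. Likewise $\sum_jh_{ij}\le1$ for fixed $i$. Also $w_{ij}h_{ij}\ge p(C_{ij})=N^{-2}$. Therefore
\[
2N\ \ge\ \sum_{i,j}(w_{ij}+h_{ij})\ \ge\ \sum_{i,j}2\sqrt{w_{ij}h_{ij}}\ \ge\ 2N.
\]
Equality holds throughout, so $w_{ij}=h_{ij}=1/N$ for all $i,j$. Thus, up to a $p$-null set, $C_{ij}$ is the set where $\xi_1$ lies in the $i$th interval and $\xi_2$ in the $j$th.

It follows that $T_N\to A$ $p$-a.e., and hence $q_N\Rightarrow A_\#p$. By (A5), $A$ represents $(p,A_\#p)$. Since $R$ is arbitrary, (F2) shows that $A$ is admissible.
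\end{proof}

\paragraph{Step 4: the normals come from one matrix.}

\begin{lemma}
\label{lem:plane}
For every two-dimensional subspace $\Pi\subseteq\R^k$ there is an injective linear map $M_\Pi:\Pi\to\R^k$ such that $n(y)$ is a positive multiple of $M_\Pi y$ for all nonzero $y\in\Pi$.
\end{lemma}

\begin{proof}
The map $n$ is continuous and odd on the connected set $\Pi\setminus\{0\}$, so its values are not confined to one line. Choose $a,b\in\Pi$ with $n(a)$ and $n(b)$ linearly independent. Write vectors of $\Pi$ in the basis $(a,b)$, and write their normals in the basis $(n(a),n(b))$. By Lemma~\ref{lem:between} this is possible, and $n$ maps each closed quadrant into the corresponding closed quadrant. Identify a $2\times2$ matrix $A$ with the map $x\mapsto A\xi\in\Pi$, where $\xi=(n(a)\cdot x,\,n(b)\cdot x)'$. By Lemma~\ref{lem:grid}, every positive diagonal matrix is admissible.

\emph{Claim: no admissible matrix has $A_{11},A_{22}>0$ and $A_{12}A_{21}<0$.} Given such an $A$, choose a rotation matrix $O$ with the same sign pattern and with
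\[
\frac{O_{12}O_{21}}{O_{11}O_{22}}=\frac{A_{12}A_{21}}{A_{11}A_{22}}.
\]
This is possible because the left side equals $-\tan^2\theta$, where $\theta$ is the angle of rotation. The matrix of ratios $A_{ij}/O_{ij}$ is positive and has rank one. So $A=D_1OD_2$ with $D_1,D_2$ positive diagonal. Choose $p\in\Pb$ under which $D_2\xi$ is uniform on the unit disc. The admissible maps $A$ and $D_1D_2$ send $p$ to the same law, and they differ $p$-a.e. This contradicts (F1) and proves the claim.

For $u,v>0$, write $n(1,u)=(c_1,c_2)$ and $n(-1,v)=(-d_1,d_2)$. All four numbers are nonnegative. As $v$ runs from $0$ to $\infty$, $n(-1,v)$ moves continuously from $(-1,0)$ to $(0,1)$. So we can fix $v$ with $d_1,d_2>0$. For every $u$, the two normals are then linearly independent. By Lemma~\ref{lem:grid}, for every $\beta>0$ the matrix
\[
\begin{pmatrix}1\\u\end{pmatrix}\begin{pmatrix}c_1&c_2\end{pmatrix}
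+\beta\begin{pmatrix}-1\\v\end{pmatrix}\begin{pmatrix}-d_1&d_2\end{pmatrix}
=\begin{pmatrix}c_1+\beta d_1&c_2-\beta d_2\\ uc_1-\beta vd_1&uc_2+\beta vd_2\end{pmatrix}
\]
is admissible. Its diagonal is positive. If $c_2/d_2$ and $uc_1/(vd_1)$ were different, a value of $\beta$ strictly between them would contradict the claim. Hence
\begin{equation}
\frac{c_2}{d_2}=\frac{uc_1}{vd_1}.
\label{eq:ratio}
\end{equation}
Put $\lambda=d_2/(vd_1)>0$. By \eqref{eq:ratio}, $n(1,u)$ is a positive multiple of $(1,\lambda u)$ for every $u>0$.

Now fix $u=1$, so that $c_1,c_2>0$, and let $v$ be arbitrary. The displayed matrix is again admissible and has a positive diagonal. Choosing $1/\beta$ between $d_2/c_2$ and $vd_1/c_1$ would contradict the claim unless these numbers are equal. So $n(-1,v)$ is a positive multiple of $(-1,\lambda v)$. By oddness and Lemma~\ref{lem:between}, $M_\Pi=\diag(1,\lambda)$ has the required property.
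\end{proof}

\begin{lemma}
\label{lem:matrix}
There is an invertible matrix $M$ with $n(y)=My/|My|$ for all $y\ne0$.
\end{lemma}

\begin{proof}
For $k=1$ this follows from Lemma~\ref{lem:between} and oddness. Let $k\ge2$ and fix $e\ne0$. For each plane $\Pi$ containing $e$, scale $M_\Pi$ so that $M_\Pi e=n(e)$. Two such planes meet only in the line through $e$, so the maps $M_\Pi$ define one map $M$ on $\R^k$. It is linear on each plane containing $e$, and $My$ is a positive multiple of $n(y)$. It remains to show that $M(a+b)=Ma+Mb$ when $e,a,b$ are linearly independent.

First, $Me,Ma,Mb$ are linearly independent. Otherwise $Mb=My$ for some nonzero $y\in\spn(e,a)$. Then $n(b)=n(y)$, which contradicts Lemma~\ref{lem:plane} on $\spn(b,y)$.

By Lemma~\ref{lem:plane}, $M(a+b)=\alpha Ma+\beta Mb$ for some scalars $\alpha,\beta$. Hence
\[
M(e+a+b)=Me+\alpha Ma+\beta Mb.
\]
By Lemma~\ref{lem:plane} on $\spn(e+a,b)$, this vector lies in $\spn(Me+Ma,Mb)$. So $\alpha=1$. By symmetry, $\beta=1$.
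\end{proof}

\paragraph{Step 5: conclusion.}
Let $q=\sum_iw_i\delta_{y_i}$ have finite support. Suppose first that $\gamma\preceq p$, and let $T$ represent $(p,q)$. For each pair $i\ne j$, choose a separating hyperplane from Lemma~\ref{lem:separation}, and let $H_{ij}$ be the open side containing $C_i$. The open polyhedra $P_i=\bigcap_{j\ne i}H_{ij}$ are disjoint, and $C_i\subseteq P_i$ up to Lebesgue-null sets. Since the cells cover $\R^k$, $C_i=P_i$ up to null sets.

By the divergence theorem, the distributional Jacobian of the piecewise constant map $MT$ is
\[
\sum_{i<j}M(y_i-y_j)\,n(y_i-y_j)'\,\sigma_{ij},
\]
where $\sigma_{ij}$ is $(k-1)$-dimensional surface measure on $\overline P_i\cap\overline P_j$. By Lemma~\ref{lem:matrix}, each matrix in this sum is symmetric and positive semidefinite. Every mollification of $MT$ is therefore the gradient of a convex function on $\R^k$. These gradients are uniformly bounded, so passing to the limit gives $MT=\nabla\varphi$ a.e.\ with $\varphi$ convex.

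Next let $p\in\Pac$ be arbitrary, with $q$ as before. By (M1) there is a convex $\varphi$ such that $S=M^{-1}\nabla\varphi$ carries $p$ to $q$. Replace $\varphi$ by $\max_i\{x'My_i-\varphi^*(My_i)\}$. This does not change $S$ $p$-a.e., and now $S$ is defined and takes values among the $y_i$ Lebesgue-a.e. Put $\bar p=(p+\gamma)/2$. By the preceding paragraphs and uniqueness in (M1), $S$ represents $(\bar p,S_\#\bar p)$. By (F2), $S$ represents $(p,q)$.

For general $q\in\PP$, take finitely supported $q_N\Rightarrow q$. The convergence argument in the proof of part (ii) uses only invertibility of $M$. Together with (A5), it shows that $(p,q)$ is represented by the map $M^{-1}\nabla\varphi$, $\varphi$ convex, that carries $p$ to $q$.

Finally, take $p=q=\gamma$. By \eqref{eq:did} and (F1), this map is the identity. So $x\mapsto Mx$ is a.e.\ the gradient of a convex function, and $M$ is symmetric and positive semidefinite. Being invertible, it is positive definite, and $\Phi=\Phi_M$.

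For uniqueness, note that under $\Phi_M$ the cell of $b$ for $(\gamma,\frac12\delta_b+\frac12\delta_0)$ is $\{x'Mb>0\}$. So the route determines the direction of $Mb$ for every $b$, and this determines $M$ up to a positive scalar. $\square$

\subsection{Proofs of the corollaries}

\paragraph{Proof of Corollary~\ref{cor:scalar}.}
For $k=1$, the map in \eqref{eq:main} is the nondecreasing map carrying $p$ to $q$, which is $F_q^{-1}\circ F_p$. For the second claim, let $p$ be uniform on $[0,1]$ and let $q$ be its image under $x\mapsto x^2$. Take two equally weighted cohorts, uniform on $[0,\frac12]$ and on $[\frac12,1]$. Their counterfactual medians are $1/16$ and $9/16$, with average $5/16$. Their quantile average is uniform on $[\frac14,\frac34]$, and its counterfactual median is $1/4$. $\square$

\paragraph{Proof of Corollary~\ref{cor:vector}.}
Write $\Phi=\Phi_M$. An invertible linear map $A$ represents $(p,A_\#p)$, for nonsingular Gaussian $p$, if and only if $MA$ is symmetric positive definite.

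(i) Let $B_1,B_2$ be positive definite matrices that do not commute, and put $A_j=M^{-1/2}B_jM^{1/2}$. Take $p=\gamma$, $q=(A_1)_\#p$, and $r=(A_2)_\#q$. The left side of \eqref{eq:chain} is $(A_2A_1)_\#\mu$. But $MA_2A_1=M^{1/2}B_2B_1M^{1/2}$ is not symmetric, so $A_2A_1$ does not represent $(p,r)$.

(ii) and (iv) If $MT=\nabla\varphi$, then $D'MD\,(D^{-1}\circ T\circ D)=\nabla(\varphi\circ D)$. So $\Phi_M$ is invariant under $D$ exactly when $\Phi_{D'MD}=\Phi_M$, that is, when $D'MD$ is a multiple of $M$. If $D$ multiplies one coordinate by a positive $\lambda\ne1$, one diagonal entry of $M$ changes and the others do not. This proves (ii). If $D$ is orthogonal, comparing traces gives $D'MD=M$. This holds for all orthogonal $D$ exactly when $M$ is scalar, which proves (iv).

(iii) Choose a positive definite $B$ such that $BM^{-1}\ell$ is not parallel to $\ell$, and put $A=M^{-1}B$. There is a vector $a$ with $\ell'a=0$ and $\ell'Aa\ne0$. Take $p=\gamma$, $q=A_\#\gamma$, and $\mu\in\Pb$. The baselines $\mu$ and $\mu+a$ give $\ell'Y$ the same law. Their counterfactual means for $\ell'Y$ differ by $\ell'Aa$. $\square$

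\paragraph{Proof of Corollary~\ref{cor:gaussian}.}
Given $M$, put $S_j=M^{1/2}\Sigma_jM^{1/2}$ and $B=S_0^{-1/2}(S_0^{1/2}S_1S_0^{1/2})^{1/2}S_0^{-1/2}$. Then $B$ is positive definite and $BS_0B=S_1$. The matrix $A=M^{-1/2}BM^{1/2}$ satisfies $A\Sigma_0A'=\Sigma_1$, and $MA$ is symmetric positive definite. So $x\mapsto m_1+A(x-m_0)$ is the map defining $\Phi_M$, and $A$ is diagonalizable with positive eigenvalues. Conversely, let $A=V\Lambda V^{-1}$ with $\Lambda$ positive diagonal and $A\Sigma_0A'=\Sigma_1$. For $M=(VV')^{-1}$, the matrix $MA=(V^{-1})'\Lambda V^{-1}$ is symmetric positive definite, so $\Phi_M$ uses $A$. Theorem~\ref{thm:main} completes the proof. $\square$

\subsection{Proof of Proposition~\ref{prop:placebo}}

Let $\widetilde T$ be the map that defines $\Phi_{\widetilde M}(\cdot;p_0,q_0)$. By (b), $q_0\in\Pac$, so $\widetilde T$ is invertible a.e.\ by (M2). The vector $(dq_g/dq_0)_g$ equals both $\rho\circ T^{-1}$ and $\rho\circ\widetilde T^{-1}$, $q_0$-a.e. By (a), $\widetilde T=T$ a.e. Thus $MT$ and $\widetilde MT$ are both gradients, and $M\,DT(x)$ and $\widetilde M\,DT(x)$ are symmetric for every $x$. Hence
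\[
M^{-1}\widetilde M\,DT(x)=M^{-1}DT(x)'\widetilde M=DT(x)\,M^{-1}\widetilde M.
\]
The matrix $M^{-1}\widetilde M$ has real eigenvalues, and its eigenspaces are invariant under every $DT(x)$. By (b), it is scalar. $\square$

\section{Novelty Boundary Relative to the Closest Literature}

The transport formula and its use in DiD are not new. They are due to \citet{atheyimbens2006} for one outcome and to \citet{torous2024} for several. It is also well known that optimal transport maps do not compose; \citet{dance2024} discuss this problem for counterfactuals. The usual characterizations of these maps, by optimality or by cyclical monotonicity, begin with a given inner product. We are not aware of an earlier result that derives the inner product and the map from consistency under pooling.

Parts of the proof have precedents. The use of a pooling axiom to obtain pairwise separating hyperplanes, whose normals are then fitted together, goes back to \citet{young1975} in social choice and \citet{gilboaschmeidler2003} in decision theory. Lemma~\ref{lem:matrix} is a standard argument from projective geometry. Step 5 uses the known fact that a monotone map with finitely many values on a convex domain is the gradient of a convex function \citep{saksyu2005}. To our knowledge, the derivation of half-spaces from the absence of exchanges and the grid argument of Lemmas~\ref{lem:grid} and~\ref{lem:plane} are new.

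\end{document}
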